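# Efficiency bounds for estimating the design variance of sample quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stratified simple random sample of size $n$ is drawn without replacement from a finite population of size $N$, which is generated by a smooth superpopulation. We study how accurately the exact design variance of a sample quantile can be estimated. Under regularity conditions on the design and the tails, and for $N=o(n^{3/2})$, no estimator has relative error of smaller order than $n^{1/4}N^{-1/2}$, even if the superpopulation is known. We find the sharp constant in this bound, and a local minimax bound for an unknown superpopulation. A two-bandwidth estimator attains the latter if the stratum densities have $q$ bounded derivatives and $N=o(n^{(6q+1)/(4q+2)})$. When the sampling fraction has a positive limit, balanced repeated replication with suitably matched resample sizes has the optimal rate $n^{-1/4}$, and we compute its efficiency. Thus smoothing cannot improve its rate, in contrast to the i.i.d. case.

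*AMS subject classifications.* Primary 62D05; secondary 62G09, 62G30.

*Key words and phrases.* Balanced half-samples, design variance, local asymptotic minimax bound, sampling fraction, smoothing, superpopulation.

## 1. Introduction

The precision of a survey estimator is usually measured by its design variance, that is, its variance over repeated samples from the finite population at hand. For a sample quantile, this variance can be estimated by inserting a density estimate in the asymptotic formula, by using the length of Woodruff's interval [Francisco and Fuller (1991)], or by resampling. Kovar, Rao and Wu (1988) compared several methods by simulation.

Shao and Wu (1992) proved that the balanced repeated replication (BRR) estimators are consistent for the asymptotic variance, and they allowed nonnegligible sampling fractions. In Remark 4 after their Theorem 2.2 they noted that the asymptotic and exact variances often agree to first order. The later theory for survey quantiles known to us, for example Rao and Shao (1999), Chatterjee (2011) and Dey and Chaudhuri (2024), is also of first order.

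More is known for i.i.d. samples. The bootstrap estimator of a quantile variance has relative error of order $n^{-1/4}$ [Hall and Martin (1988)]. Smoothing improves this to $n^{-2/5}$, and to nearly $n^{-1/2}$ for very smooth densities [Hall, DiCiccio and Romano (1989)]. Smoothed bootstraps have accordingly been proposed for finite population quantiles [McNealis and Léger (2024)]. One might expect that BRR can be improved by a power of $n$ in the same way.

This paper shows that, for the design variance, such an improvement is impossible unless the sampling fraction tends to zero. The design variance depends on the positions of the population units within a few standard errors of the quantile. The number of these units is of order $N/n^{1/2}$, and knowledge of the superpopulation does not reveal where the unsampled ones lie. Under Conditions 1–3 below we obtain the following results.

- If $N=o(n^{3/2})$, no estimator has relative error $o_p(n^{1/4}N^{-1/2})$. This holds at each superpopulation, and we find the sharp constant (Theorem 3.1).
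- We give a local minimax bound for an unknown superpopulation (Theorem 3.2). For twice differentiable densities it is attained when $N=o(n^{13/10})$ (Theorem 4.1).
- For densities with $q$ derivatives, the optimal rate is $n^{-q/(2q+1)}+n^{1/4}N^{-1/2}$ (Corollary 4.1).
- If $n/N$ has a positive limit and the resample sizes satisfy (5.1), BRR has the optimal rate, with an explicit constant (Theorem 5.1).

Two ingredients have close precedents. First, for one stratum sampled with replacement, the design variance is the $n$ out of $N$ bootstrap variance computed from the population. The order of its fluctuations is known from Hall and Martin (1988) and Cheung and Lee (2005), and the underlying Brownian term appears in Falk and Reiss (1989). Theorem 2.1 carries this expansion over to stratified sampling without replacement. Second, the treatment of a population quantity as something to be predicted follows Ericson (1969) and Royall (1970). We know of no earlier lower bound for estimating the design variance of a quantile.

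We use the framework of Shao and Wu (1992). All quantities except $p$ and the constants in the conditions depend on an index $k\to\infty$, which is suppressed. Stratum $h$ has $N_h$ units with values $X_{hi}$. These are independent, and $X_{hi}$ has distribution function $H_h$. The number of strata is arbitrary. Independently in each stratum, a simple random sample $y_{h1},\dots,y_{hn_h}$, $n_h\ge2$, is drawn without replacement. Put
$$N=\sum_hN_h,\quad n=\sum_hn_h,\quad W_h=N_h/N,\quad f_h=n_h/N_h,\quad f=n/N.$$
Let $\tilde F_h$ and $\hat F_h$ be the empirical distribution functions of the population and of the sample in stratum $h$, and let
$$F=\sum_hW_hH_h,\qquad \tilde F=\sum_hW_h\tilde F_h,\qquad \hat F=\sum_hW_h\hat F_h.$$
For fixed $0<p<1$, let $\theta$, $\tilde\theta$ and $\hat\theta$ be their $p$-quantiles, where $F^{-1}(p)=\inf\{x:F(x)\ge p\}$.

We write $\mathbf P$ and $\mathbf E$ for the joint law of population and sample. The symbols $O_p$ and $o_p$ refer to this law. We write $P$, $E$ and $\operatorname{Var}$ for the design law given the population. The target is
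$$V=\operatorname{Var}(\hat\theta).$$
With $p_h=H_h(\theta)$, define
$$\sigma^2=\sum_h\frac{W_h^2(1-f_h)}{n_h}\,p_h(1-p_h),\qquad a=\frac{\sigma}{F'(\theta)},\qquad M=N\sigma .$$
Thus $a^2$ is the asymptotic variance, and $M$ is approximately the expected number of population units in $[\theta,\theta+a]$. The *risk* of a sequence of estimators $\hat V$ is
$$\mathcal R(\hat V)=\frac{\sqrt\pi}{2}\,\lim_{K\to\infty}\limsup_{k\to\infty}\mathbf E\min\{K,\;M(\hat V/V-1)^2\}.\tag{1.1}$$
The truncation only strengthens a lower bound. The factor $\sqrt\pi/2$ will make $\mathcal R(a^2)=1$.

The risks depend on three numbers:
$$\gamma=\sum_h\frac{W_hH_h'(\theta)}{F'(\theta)}f_h,\qquad \kappa=\sum_h\frac{W_hH_h'(\theta)}{F'(\theta)}f_h^{-1},\qquad \rho=\frac1{M^2}\sum_h(N_h-n_h)p_h(1-p_h).$$
Here $\gamma$ is the sampling fraction among units near the quantile. Under proportional allocation, $\gamma=\rho=f$ and $\kappa=1/f$. Passing to a subsequence, we assume that $f,\gamma,\rho,\kappa$ have limits $\bar f,\bar\gamma,\bar\rho,\bar\kappa$, the last possibly infinite.

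We work under three conditions, in which $b,b_0,\dots,b_4$ and $\varepsilon$ are positive constants.

**Condition 1.** For some integer $q\ge1$, every $H_h$ has $q+1$ derivatives on $[\theta-b,\theta+b]$, all bounded in absolute value by $b_2$. On this interval $F'\ge b_1$.

**Condition 2.** $n\to\infty$, $\max_h nW_h/n_h\le b_0$ and $n\sigma^2\ge b_3$.

**Condition 3.** $\int|x-\theta|^\varepsilon\,dF(x)\le b_4$ and $\log N=o(n)$.

Condition 2 combines Shao and Wu's condition on the weights with the analogue of their nondegeneracy condition (2.8). It excludes $f\to1$. Conditions 1 and 2 give
$$\sigma\asymp a\asymp n^{-1/2},\qquad M\asymp Nn^{-1/2},\qquad f_h\ge f/b_0,\qquad \gamma\asymp f.$$
In particular $M^{-1}=O(n^{-1/2})$. Below, $C$ and $c$ denote positive constants that may change from line to line.

## 2. A representation for the design variance

Under $\mathbf P$ we may relabel the units so that the sample consists of the first $n_h$ units of each stratum. This changes neither $V$ nor the law of the values. The original labels are independent of the relabelled values, so an estimator that uses them is a randomized estimator. Our lower bounds allow randomization.

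Let $U_{hi}=(X_{hi}-\theta)/a$. Let $\phi_\beta$ be the $N(0,\beta^2)$ density, $\phi=\phi_1$, and $\Phi$ the standard normal distribution function. For a nonrandom array $\mathbf c=(c_{hi})$ indexed by the population units, define
$$Z_{\mathbf c}=M^{-1}\sum_{h,i}c_{hi}\,[p_h-I(U_{hi}\le0)],$$
$$B_{\mathbf c}(t)=M^{-1/2}\sum_{h,i}c_{hi}\,[I(U_{hi}\le t)-I(U_{hi}\le0)-H_h(\theta+at)+p_h],$$
$$G_{\mathbf c}(t,\beta)=M^{-1/2}\sum_{h,i}c_{hi}\,[\phi_\beta(U_{hi}-t)-\mathbf E\phi_\beta(U_{hi}-t)].$$
Random arguments are substituted after the expectation has been taken. Integration by parts gives
$$G_{\mathbf c}(t,\beta)=\beta^{-2}\int u\,\phi_\beta(u)B_{\mathbf c}(t+u)\,du.\tag{2.1}$$
Put
$$\langle\mathbf c,\mathbf c'\rangle=\frac1{NF'(\theta)}\sum_{h,i}c_{hi}c'_{hi}H_h'(\theta).$$

An array is *bounded* if its entries are bounded uniformly in $k$. We shall use the array $\mathbf 1$ of ones, the indicator $\mathbf e$ of the sample, and the weights $\mathbf w=(e_{hi}/f_h)$. The last is bounded if $\bar f>0$. Write
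$$\zeta=Z_{\mathbf 1}=\frac{p-\tilde F(\theta)}\sigma,\qquad \eta=Z_{\mathbf w}=\frac{p-\hat F(\theta)}\sigma,\qquad \xi=\frac{\hat\theta-\theta}a.$$
Direct calculation shows that
$$\begin{gathered}\langle\mathbf 1,\mathbf 1\rangle=\langle\mathbf 1,\mathbf w\rangle=1,\qquad \langle\mathbf 1,\mathbf e\rangle=\langle\mathbf e,\mathbf e\rangle=\gamma,\qquad\langle\mathbf w,\mathbf w\rangle=\kappa,\\ \mathbf E(\zeta-\eta)^2=1,\qquad \mathbf E(\zeta-Z_{\mathbf e})^2=\rho.\end{gathered}\tag{2.2}$$

**Lemma 2.1.** *Assume Conditions 1 and 2. Consider finitely many bounded arrays for which the products $\langle\mathbf c,\mathbf c'\rangle$ and the covariances of the $Z_{\mathbf c}$ converge. Then the $Z_{\mathbf c}$, $B_{\mathbf c}$ and $G_{\mathbf c}$ converge jointly in distribution, the processes locally uniformly.*

*The limits of the $B_{\mathbf c}$ are two-sided Brownian motions with covariances $\lim\langle\mathbf c,\mathbf c'\rangle$ per unit time. They are independent of the limits of the $Z_{\mathbf c}$, which are centred and jointly normal. The limits $G^\infty_{\mathbf c}$ are given by (2.1).*

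**Proof.** The summands of $Z_{\mathbf c}$ and $B_{\mathbf c}(t)$ are independent and uniformly $O(M^{-1/2})$. By Condition 1, the covariance of $B_{\mathbf c}(t)$ and $B_{\mathbf c'}(t')$ is
$$\langle\mathbf c,\mathbf c'\rangle\min(|t|,|t'|)I(tt'>0)+O(a).$$
The covariance of $B_{\mathbf c}(t)$ and $Z_{\mathbf c'}$ is $O(M^{-3/2}Na)=O(M^{-1/2})$. Lindeberg's theorem gives the finite-dimensional limits.

For $t_1<t<t_2$ in a bounded interval, expanding the product gives
$$\mathbf E\{[B_{\mathbf c}(t)-B_{\mathbf c}(t_1)]^2[B_{\mathbf c}(t_2)-B_{\mathbf c}(t)]^2\}\le C(t_2-t_1)^2.$$
This is the moment criterion for tightness [Billingsley (1999), Theorem 13.5]. Finally, $|F(x)-p|\le C|x-\theta|$ for all $x$, so
$$\mathbf EB_{\mathbf c}(t)^2\le C|t|\quad\text{for all }t.\tag{2.3}$$
Hence the integral (2.1) can be truncated, uniformly for $(t,\beta)$ in compact subsets of $\mathbb R\times(0,\infty)$. The continuous mapping theorem completes the proof. □

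The covariances in the lemma are bounded, so they converge along subsequences. We pass to such subsequences without comment, since the risks obtained never depend on the choice.

The covariance of $G^\infty_{\mathbf c}(t,\beta)$ and $G^\infty_{\mathbf c'}(t',\beta')$ is $\lim\langle\mathbf c,\mathbf c'\rangle\,(\phi_\beta*\phi_{\beta'})(t-t')$. Therefore, if $(t,t')$ is random, independent of the processes, and $t-t'\sim N(0,v)$, then
$$2\sqrt\pi\;\mathbf E[G^\infty_{\mathbf c}(t,\beta)G^\infty_{\mathbf c'}(t',\beta')]=\lim\langle\mathbf c,\mathbf c'\rangle\Big(\frac2{\beta^2+\beta'^2+v}\Big)^{1/2}.\tag{2.4}$$
All the constants in this paper come from (2.2) and (2.4).

By Condition 3, $\max|X_{hi}-\theta|^\varepsilon=O_p(N)$. So there are numbers $\varepsilon_k\to0$ for which
$$\Omega=\{\max|U_{hi}|\le\exp(\varepsilon_kn)\}\quad\text{satisfies}\quad\mathbf P(\Omega)\to1.$$

Now let $\mathbf c$ be nonnegative with $\sum_ic_{hi}=N_h$ for every $h$. Put $F_{\mathbf c}(x)=N^{-1}\sum c_{hi}I(X_{hi}\le x)$ and $\xi_{\mathbf c}=[F_{\mathbf c}^{-1}(p)-\theta]/a$. Then
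$$\frac{F_{\mathbf c}(\theta+at)-p}\sigma=t-Z_{\mathbf c}+M^{-1/2}B_{\mathbf c}(t)+\Delta(t),\tag{2.5}$$
where $\Delta(t)=[F(\theta+at)-p]/\sigma-t$ satisfies $|\Delta(t)|\le Cn^{-1/2}t^2$ for $|t|\le b/a$.

**Lemma 2.2.** *Assume Conditions 1–3, and let such an array $\mathbf c$ be bounded. Then $\xi_{\mathbf c}-Z_{\mathbf c}=O_p(M^{-1/2}+n^{-1/2})$. If $\bar f>0$, then $R_{\mathbf c}=M^{1/2}(\xi_{\mathbf c}-Z_{\mathbf c})$ satisfies*
$$R_{\mathbf c}=-B_{\mathbf c}(Z_{\mathbf c})+o_p(1),\qquad \mathbf E[R_{\mathbf c}^2I_\Omega]\le C,$$
*where $C$ depends on $\mathbf c$ only through the bound on its entries.*

**Proof.** Hoeffding's inequality gives $\mathbf P(|\xi_{\mathbf c}|>t)\le2e^{-ct^2}$ for $0\le t\le b/a$. Let $\Omega'=\{|\xi_{\mathbf c}|\le b/(2a)\}$. Almost surely there are no ties in $(\theta-b,\theta+b)$, so $|F_{\mathbf c}(\theta+a\xi_{\mathbf c})-p|\le C/N$ on $\Omega'$. By (2.5),
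$$|\xi_{\mathbf c}-Z_{\mathbf c}+M^{-1/2}B_{\mathbf c}(\xi_{\mathbf c})|\le Cn^{-1/2}(1+\xi_{\mathbf c}^2)\quad\text{on }\Omega'.\tag{2.6}$$
With Lemma 2.1, this proves the first assertion. It also proves the second, because $M\asymp n^{1/2}$ when $\bar f>0$.

Symmetrization, followed by Doob's inequality for the signed terms arranged in the order of the $U_{hi}$, gives
$$\mathbf E\sup_{|t|\le j}B_{\mathbf c}(t)^4\le CM^{-2}\,\mathbf E\big(\#\{(h,i):|U_{hi}|\le j\}\big)^2\le Cj^2,\qquad j\ge1.$$
Splitting according to the integer part of $|\xi_{\mathbf c}|$ and using the Cauchy–Schwarz inequality,
$$\mathbf E[B_{\mathbf c}(\xi_{\mathbf c})^2I_{\Omega'}]\le C\sum_{j\ge1}je^{-c(j-1)^2}\le C.$$
Thus (2.6) bounds $\mathbf E[R_{\mathbf c}^2I_{\Omega'}]$. The event $\Omega\setminus\Omega'$ has probability at most $2e^{-cn}$, and $|R_{\mathbf c}|\le e^{o(n)}$ on it. □

We can now expand the design variance.

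**Theorem 2.1.** *Under Conditions 1–3,*
$$V/a^2=1-2M^{-1/2}G_{\mathbf 1}(\zeta,1)+O_p(n^{-1/2}).\tag{2.7}$$

**Remarks.**

1. To this order, $V$ is the asymptotic variance with $F'(\theta)$ replaced by a Gaussian kernel estimate of bandwidth $a$, computed from the *whole population*.
2. The proof below and Lemma 2.2 with $\mathbf c=\mathbf 1$ give $E(\hat\theta-\tilde\theta)/a=O_p(M^{-1/2}+n^{-1/2})$. Hence (2.7), and the later results, also hold for the design mean squared error $E(\hat\theta-\tilde\theta)^2$.

**Proof.** Let $J(t)=P(\xi\le t)=P\{\hat F(x)\ge p\}$, where $x=\theta+at$. Put $A(t)=[\tilde F(x)-p]/\sigma$, and define $\omega(t)\ge0$ by
$$\sigma^2\omega(t)^2=\operatorname{Var}\hat F(x)=\sum_h\frac{W_h^2(N_h-n_h)}{n_h(N_h-1)}\tilde F_h(x)[1-\tilde F_h(x)].$$
The coefficients in this sum are at most $b_0W_h/n$, and $u(1-u)$ is 1-Lipschitz on $[0,1]$. Hence $\omega(0)^2$, which has mean 1 under $\mathbf P$, has variance $O(N^{-1})$. For the same reasons,
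$$|\omega(t)^2-\omega(0)^2|\le C|\tilde F(x)-\tilde F(\theta)|.$$
Also $\sup|\tilde F-F|=O_p(N^{-1/2})$ by Bretagnolle's inequality [Shorack and Wellner (1986), Chapter 25]. It therefore suffices to work, for fixed $K$, on the event
$$\Omega\cap\{\sup|\tilde F-F|\le K\sigma,\ \ |\omega(0)^2-1|\le Kn^{-1/2}\},$$
with constants that may depend on $K$. On this event
$$|\zeta|\le K,\qquad M^{-1/2}|B_{\mathbf 1}(t)|\le2K,\qquad|\omega(t)^2-1|\le Cn^{-1/2}(1+|t|).$$

Choose $c_0>0$ so that, for large $k$ and $|t|\le c_0n^{1/2}$, we have $|at|\le b$, $|\Delta(t)|\le|t|/2$ and $|\omega(t)^2-1|\le1/2$. For such $t$, (2.5) shows that every number between $t-\zeta$ and $A(t)$ has absolute value at least $|t|/2-3K$.

A hypergeometric count from $n_h$ draws is distributed as a sum of $n_h$ independent Bernoulli variables [Vatutin and Mikhailov (1982)]. So under $P$, $\hat F(x)$ is distributed as a sum of $n$ independent variables with values in $[0,b_0/n]$.

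For independent centred variables with total variance 1, the error of the normal approximation at $z$ is at most $C(1+|z|)^{-3}$ times the sum of the third absolute moments [Bikelis (1966)]. This gives the first of the following bounds for $|t|\le c_0n^{1/2}$. Taylor's theorem and (2.5) give the other two:
$$|J(t)-\Phi(A(t)/\omega(t))|\le Cn^{-1/2}(1+|t|)^{-3},$$
$$|\Phi(A(t)/\omega(t))-\Phi(A(t))|\le Cn^{-1/2}e^{-ct^2},$$
$$|\Phi(A(t))-\Phi(t-\zeta)-M^{-1/2}\phi(t-\zeta)B_{\mathbf 1}(t)|\le Ce^{-ct^2}[n^{-1/2}+M^{-1}B_{\mathbf 1}(t)^2].$$

For the remaining $t$, Hoeffding's inequality gives $J(-c_0n^{1/2})+1-J(c_0n^{1/2})\le2e^{-cn}$, while $|\xi|\le\exp(\varepsilon_kn)$ for every possible sample. Combining these facts with (2.3),
$$\int(1+|t|)\,\big|J(t)-\Phi(t-\zeta)-M^{-1/2}\phi(t-\zeta)B_{\mathbf 1}(t)\big|\,dt=O_p(n^{-1/2}).$$
It follows from this and (2.1) that
$$E(\xi-\zeta)=-\int[J(t)-\Phi(t-\zeta)]\,dt=O_p(M^{-1/2}+n^{-1/2}),$$
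$$\begin{aligned}E(\xi-\zeta)^2&=1-2\int(t-\zeta)[J(t)-\Phi(t-\zeta)]\,dt\\&=1-2M^{-1/2}G_{\mathbf 1}(\zeta,1)+O_p(n^{-1/2}).\end{aligned}$$
Since $V/a^2=\operatorname{Var}(\xi)$ and $M^{-1}=O(n^{-1/2})$, (2.7) follows. □

The limit of $G_{\mathbf 1}(\cdot,1)$ is stationary and independent of the limit of $\zeta$. This gives the size of the gap between the exact and asymptotic variances.

**Corollary 2.1.** *Under Conditions 1–3 and $N=o(n^{3/2})$,*
$$M^{1/2}(V/a^2-1)\to_dN(0,2/\sqrt\pi).$$
*In particular, $\mathcal R(a^2)=1$.*

## 3. Lower bounds for arbitrary variance estimators

An estimator is any function of the sample, possibly randomized. We compare several populations that have the same sample. A *completion* of the sample is a set of values for the unsampled units.

**Lemma 3.1.** *Let a sample and $j\ge2$ completions be jointly distributed so that the sample with any one completion has the same law $\mathbf P'$. Let $V_l$ be the design variance of the $l$th completed population. Suppose that the variables $Y_l=M^{1/2}(V_l/a^2-1)$ converge jointly in distribution to exchangeable, square integrable variables $Y_l^\infty$. Then, for every estimator,*
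$$\lim_{K\to\infty}\liminf_k\mathbf E'\min\{K,M(\hat V/V-1)^2\}\ge\frac{j-1}j\Big\{\mathbf E(Y_1^\infty)^2-\mathbf E(Y_1^\infty Y_2^\infty)\Big\}.$$

**Proof.** Put $\hat Y=M^{1/2}(\hat V/a^2-1)$, which is the same for all $j$ populations. Since $V_l/a^2\to1$ in probability, the expected loss equals
$$\mathbf E\Big[j^{-1}\sum_l\min\{K,(\hat Y-Y_l)^2\}\Big]+o(1)\ \ge\ \mathbf E\Psi_K(Y_1,\dots,Y_j)+o(1),$$
where $\Psi_K(z_1,\dots,z_j)=\inf_zj^{-1}\sum_l\min\{K,(z-z_l)^2\}$. The function $\Psi_K$ is bounded and continuous. As $K\to\infty$ it increases to $j^{-1}\sum_l(z_l-\bar z)^2$. Apply weak convergence and then monotone convergence. □

### 3.1. Known superpopulation

**Theorem 3.1.** *Assume Conditions 1–3 and $N=o(n^{3/2})$. Every estimator, even one that uses the $H_h$, satisfies*
$$\mathcal R(\hat V)\ge1-\frac{\bar\gamma}{\sqrt{1+\bar\rho}}>0.\tag{3.1}$$
*The bound is attained by $a^2[1-2M^{-1/2}G_{\mathbf e}(Z_{\mathbf e},\sqrt{1+\rho})]$.*

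**Remarks.**

1. Since $M^{-1/2}\asymp n^{1/4}N^{-1/2}$, no estimator has relative error $o_p(n^{1/4}N^{-1/2})$, even at a single sequence of superpopulations.
2. The bound is the sum of $1-\bar\gamma$ and $\bar\gamma[1-(1+\bar\rho)^{-1/2}]$. The first part is due to unsampled units near the quantile. The second arises because the position of $\tilde\theta$ among the sampled units is unknown.
3. For the median of a simple random sample with $n=1000$ and $N=10{,}000$, we have $M=150$. The asymptotic bound then corresponds to a relative root mean squared error of about 8%.

**Proof.** Take $j$ independent completions from the $H_h$, and let $\zeta_l$ be the value of $\zeta$ in the $l$th population. Apply Lemma 2.1 to the sample and to each completion, which are independent blocks. Since $M=o(n)$, Theorem 2.1 gives
$$Y_l^\infty=-2[G^{(0)}(\zeta_l^\infty)+G^{(l)}(\zeta_l^\infty)].\tag{3.2}$$
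Here $G^{(0)}=G_{\mathbf e}^\infty(\cdot,1)$, and the other $G^{(l)}$ are copies of $G^\infty_{\mathbf 1-\mathbf e}(\cdot,1)$. These processes are mutually independent and independent of the $\zeta_l^\infty$.

By (2.2), $\zeta_1^\infty-\zeta_2^\infty\sim N(0,2\bar\rho)$. Hence (2.4) gives
$$\frac{\sqrt\pi}2\mathbf E(Y_1^\infty)^2=1,\qquad\frac{\sqrt\pi}2\mathbf E(Y_1^\infty Y_2^\infty)=\frac{\bar\gamma}{\sqrt{1+\bar\rho}}.\tag{3.3}$$
Apply Lemma 3.1 and let $j\to\infty$.

To see that the bound is positive, note that $\gamma\le1$, and that $\bar\gamma=0$ if $\bar f=0$. If $\bar f>0$, then $\bar\rho>0$, because $\rho$ is a weighted average of the $f_h$.

For the stated estimator,
$$M^{1/2}(\hat V/V-1)=2[G_{\mathbf 1}(\zeta,1)-G_{\mathbf e}(Z_{\mathbf e},\sqrt{1+\rho})]+o_p(1).$$
By (2.2) and (2.4), its risk is $1+\bar\gamma(1+\bar\rho)^{-1/2}-2\bar\gamma(1+\bar\rho)^{-1/2}$. □

### 3.2. Unknown superpopulation

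The estimator in Theorem 3.1 uses the $H_h$ to locate $\tilde\theta$. One unknown parameter removes this advantage. Let $\psi(x)=\Phi((x-\theta)\log n)$ and $\alpha_h=(N_h-n_h)/(n_hM)$, and define
$$\frac{dH_{h,\mu}}{dH_h}(x)=1+\mu\alpha_h\Big[\psi(x)-\int\psi\,dH_h\Big].\tag{3.4}$$
Here $\max\alpha_h=O(n^{-1/2})$. If $|\mu|\max\alpha_h>1/2$, put $H_{h,\mu}=H_h$ instead.

For fixed $\mu$, the perturbation moves $\theta$ by $O(n^{-1/2})$. Near $\theta$ it changes the $H_h$ and their first $q+1$ derivatives by $o(1)$, uniformly in $h$. So Conditions 1–3 continue to hold with adjusted constants, $M$ changes by a factor $1+o(1)$, and $\bar\gamma$ is unchanged. Let $\mathbf P_\mu$ and $\mathcal R_\mu$ be the corresponding law and risk.

**Theorem 3.2.** *Assume Conditions 1–3 and $N=o(n^{3/2})$. Every estimator that does not use $\mu$, although it may use the $H_h$, satisfies*
$$\sup_{\mu\in\mathbb R}\mathcal R_\mu(\hat V)\ge1-\bar\gamma/\sqrt2.\tag{3.5}$$

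**Proof.** If $\bar f=0$, this follows from Theorem 3.1. Assume $\bar f>0$, and let $\Pi=N(0,\nu)$ be a prior for $\mu$. We draw the completions from the posterior.

Under a reference law $\mathbf P^*$, let the sample and $j$ independent completions come from the $H_h$. Let $\mu_1,\dots,\mu_j$ be drawn from $\Pi$, independently of each other and of these values. Let $\Lambda_0(\mu)$ be the likelihood ratio of (3.4) for the sample, and $\Lambda_l(\mu)$ that for the $l$th completion. Put $\bar\Lambda=\int\Lambda_0\,d\Pi$, and define
$$\frac{d\mathbf Q}{d\mathbf P^*}=\bar\Lambda\prod_{l=1}^j\frac{\Lambda_0(\mu_l)}{\bar\Lambda}\Lambda_l(\mu_l).\tag{3.6}$$
Under $\mathbf Q$, the sample with any one completion has law $\mathbf P'=\int\mathbf P_\mu\,d\Pi(\mu)$.

Let $S_l=\sum\alpha_h[p_h-I(X_{hi}\le\theta)]$, summed over the sample for $l=0$ and over the $l$th completion for $l\ge1$. Each is of the form $Z_{\mathbf c}$ for a bounded array. Since $M^2=\sum_hN_h(N_h-n_h)p_h(1-p_h)/n_h$, we have, for $l\ge1$,
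$$\mathbf E^*S_0^2=\mathbf E^*[S_l(\zeta_l-Z_{\mathbf e})]=\frac1{M^2}\sum_h\frac{(N_h-n_h)^2}{n_h}p_h(1-p_h)=1-\rho.\tag{3.7}$$

We have $\sum_hN_h\alpha_h^2=O(1)$, and $\int[\psi(x)-I(x>\theta)]^2dH_h(x)\to0$ uniformly in $h$. Expanding the logarithm therefore gives, under $\mathbf P^*$ and for each $\mu$,
$$\log\Lambda_l(\mu)=\mu S_l-\tfrac12\mu^2\mathbf E^*S_l^2+o_p(1).\tag{3.8}$$
This approximation can be integrated against $\Pi$ to approximate $\bar\Lambda$. Indeed, $\Lambda_0(\mu)$ is bounded in $L^2$. So on $\{|S_0|\le K\}$ its $L^1$ distance from $\exp(\mu S_0-\frac12\mu^2\mathbf E^*S_0^2)$ tends to zero. This distance is at most $1+e^{K|\mu|}$, and dominated convergence applies.

Thus (3.6) converges in distribution, jointly with the variables in Lemma 2.1. Its limit has mean one and depends only on the $\mu_l$ and the limits of the $S_l$. By Le Cam's lemmas [van der Vaart (1998), Lemma 6.4 and Theorem 6.6], $\mathbf Q$ is contiguous to $\mathbf P^*$, and limits under $\mathbf Q$ are obtained by weighting with this limiting density. The weighting does not involve the Brownian motions. Hence (3.2) and the independence statements following it remain true under $\mathbf Q$.

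Only the law of the $\zeta_l^\infty$ changes. In the weighted limit, given the variables from the sample, the $\mu_l$ are i.i.d. normal with variance $\nu/[1+(1-\bar\rho)\nu]$. Given also the $\mu_l$, (3.7) shows that the limits of $\zeta_l-Z_{\mathbf e}$ are independent $N((1-\bar\rho)\mu_l,\bar\rho)$ variables. Therefore
$$\zeta_1^\infty-\zeta_2^\infty\sim N(0,2\rho_\nu),\qquad\rho_\nu=\bar\rho+\frac{(1-\bar\rho)^2\nu}{1+(1-\bar\rho)\nu},$$
and (3.3) holds with $\rho_\nu$ in place of $\bar\rho$.

By Fatou's lemma for the bounded losses, the risk under $\mathbf P'$ is at most $\sup_\mu\mathcal R_\mu(\hat V)$. Lemma 3.1 now gives
$$\sup_\mu\mathcal R_\mu(\hat V)\ge\frac{j-1}j\Big(1-\frac{\bar\gamma}{\sqrt{1+\rho_\nu}}\Big).$$
Let $j\to\infty$ and $\nu\to\infty$, and note that $\rho_\nu\to1$. □

## 4. An efficient variance estimator

A sampled unit represents itself and $f_h^{-1}-1$ unsampled units. We use a different bandwidth for each role.

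Let $\chi$ be a continuously differentiable kernel supported in $[-1,1]$, with $\int\chi=1$ and $\int u^j\chi(u)\,du=0$ for $1\le j<q$. Put $\delta=n^{-1/(2q+1)}$ and $\chi_\delta(x)=\chi(x/\delta)/\delta$. The ordinary smoothed estimator is $\hat a^2$, where $\hat a=\hat\sigma/|\hat g_0|$ and
$$\hat\sigma^2=\sum_h\frac{W_h^2(1-f_h)}{n_h-1}\hat F_h(\hat\theta)[1-\hat F_h(\hat\theta)],\qquad\hat g_0=\frac1N\sum_{h,i}f_h^{-1}\chi_\delta(y_{hi}-\hat\theta).$$
Define $\hat V_*=\hat\sigma^2/\hat g^2$, where
$$\hat g=\frac1N\sum_{h,i}\Big[\phi_{\sqrt2\,\hat a}(y_{hi}-\hat\theta)+(f_h^{-1}-1)\chi_\delta(y_{hi}-\hat\theta)\Big].\tag{4.1}$$
Any value may be assigned when a denominator vanishes.

**Theorem 4.1.** *Under Conditions 1–3,*
$$\hat V_*/V-1=O_p\big(n^{-q/(2q+1)}+n^{1/4}N^{-1/2}\big).\tag{4.2}$$
*If also $N=o(n^{(6q+1)/(4q+2)})$, then*
$$\mathcal R(\hat V_*)=1-\bar\gamma/\sqrt2,\qquad\mathcal R(\hat a^2)=1.$$

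**Remark.** The theorem applies to every member of the family (3.4). Hence (3.5) is sharp in the stated range of $N$. This range includes the case $\bar f>0$, already for $q=1$.

**Proof.** Chebyshev's inequality for $\hat F(\theta\pm Ka)$ gives $\xi=O_p(1)$. Markov's inequality then gives $\hat F(\hat\theta)-\hat F(\theta)=O_p(n^{-1/2})$.

With $\theta$ in place of $\hat\theta$, the statistic $\hat\sigma^2$ has mean $\sigma^2$ and variance $O(n^{-3})$. The replacement changes it by at most $2b_0n^{-1}|\hat F(\hat\theta)-\hat F(\theta)|$. Thus
$$\hat\sigma^2/\sigma^2=1+O_p(n^{-1/2}),\tag{4.3}$$
whether $\hat\theta$ or $\theta$ is used.

Consider $g(x)=\sum_{h,i}v_h\chi_\delta(y_{hi}-x)$, with $0\le v_h\le b_0/n$. By Condition 1, $g(\theta)$ has mean $\sum_hn_hv_hH_h'(\theta)+O(\delta^q)$ and variance $O(1/(n\delta))=O(\delta^{2q})$. Near $\theta$, its derivative has mean $O(1)$ and variance $O(1/(n\delta^3))=O(1)$. Integrating $|g'|$ over $[\theta-Ka,\theta+Ka]$ shows that $g(\hat\theta)-g(\theta)=O_p(n^{-1/2})$.

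It follows that $\hat a/a=1+O_p(\delta^q)$, and that the second part of (4.1) equals $(1-\gamma)F'(\theta)+O_p(\delta^q)$.

Uniformly on compact sets of $(t,\beta)$ with $\beta>0$,
$$M^{-1}\sum_{h,i}e_{hi}\,\mathbf E\phi_\beta(U_{hi}-t)=\gamma+O(n^{-1/2}).$$
So the first part of (4.1) equals
$$F'(\theta)\big[\gamma+M^{-1/2}G_{\mathbf e}(\xi,\sqrt2\,\hat a/a)+O_p(n^{-1/2})\big].$$
Combining these expansions with Theorem 2.1 and Lemma 2.1,
$$\hat V_*/V-1=2M^{-1/2}\big[G_{\mathbf 1}(\zeta,1)-G_{\mathbf e}(\xi,\sqrt2)+o_p(1)\big]+O_p(\delta^q).\tag{4.4}$$
This proves (4.2).

The additional condition on $N$ says that $\delta^q=o(M^{-1/2})$. Then $\mathcal R(\hat a^2)=1$ by Corollary 2.1. If $\bar f=0$, the process $G_{\mathbf e}$ tends to zero and $\mathcal R(\hat V_*)=1$. If $\bar f>0$, Lemma 2.2 gives $\xi=\eta+o_p(1)$. By (2.2) and (2.4), the risk is then $1+\bar\gamma/\sqrt2-2\bar\gamma/\sqrt2$. □

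**Corollary 4.1** (Optimal rate). *Fix $q$ and a sequence of designs for which Conditions 1–3 hold with some superpopulations. No estimator has relative error*
$$o_p\big(n^{-q/(2q+1)}+n^{1/4}N^{-1/2}\big)$$
*for all sequences of superpopulations satisfying these conditions.*

**Proof.** Along a subsequence, either $\delta^q=O(M^{-1/2})$ or $M^{-1/2}=o(\delta^q)$. In the first case $N=o(n^{3/2})$, and Theorem 3.1 applies.

In the second case we use the usual two-point argument for density estimation [Stone (1980)]. Give all strata the density 1 on $[0,1]$, or give them all the density $1+\delta^q\chi_0((x-p)/\delta)$. Here $\chi_0$ is smooth, even and compactly supported, with $\int\chi_0=0$ and $\chi_0(0)=1$. Both choices have $\theta=p$ and the same $\sigma$. Both satisfy the conditions, since $\sigma^2$ is at least $4p(1-p)$ times its value under the original superpopulation.

Because $n\delta^{2q+1}=1$, the likelihood ratio of the sample is bounded in $L^2$. So the second law of the sample is contiguous to the first. By Theorem 2.1, $V/\sigma^2$ equals $1+o_p(\delta^q)$ in the first model and $1-2\delta^q+o_p(\delta^q)$ in the second. An estimator with relative error $o_p(\delta^q)$ in the first model therefore fails in the second. □

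For $q=2$, the i.i.d. rate $n^{-2/5}$ is thus attainable if and only if $N/n^{13/10}$ is bounded away from zero.

## 5. Efficiency of BRR variance estimators

A subsample $\mathbf s$ keeps $r_h$ of the sampled units in stratum $h$ and deletes $d_h=n_h-r_h$. A family $\mathbf T$ of $m$ such subsamples is *balanced* if the number of its members containing a given unit, or a given pair of units, depends only on the strata of those units. Let $\hat\theta^{\mathbf s}$ be the $p$-quantile computed from $\mathbf s$ with weights $W_h/r_h$. Write $\operatorname{ave}$ for the average over $\mathbf s\in\mathbf T$. Shao and Wu's two estimators, divided by $n$, are
$$V_R=\lambda^{-1}\operatorname{ave}(\hat\theta^{\mathbf s}-\hat\theta)^2,\qquad\tilde V_R=\lambda^{-1}\operatorname{ave}(\hat\theta^{\mathbf s}-\operatorname{ave}\hat\theta^{\mathbf s})^2.$$
We assume, for a constant $\tau$, that
$$n_h\le\tau r_h,\qquad\lambda\to\bar\lambda\in(0,\infty),\qquad\sum_hW_h\Big|\frac{d_h}{r_h}-\lambda(1-f_h)\Big|=o(n^{-1/4}).\tag{5.1}$$
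The last requirement is their condition (4.6) with a rate.

**Theorem 5.1.** *Assume Conditions 1–3, $\bar f>0$ and (5.1). For every sequence of balanced families, $V_R/V-1$ and $\tilde V_R/V-1$ are $O_p(n^{-1/4})$, and*
$$\mathcal R(V_R)=\mathcal R(\tilde V_R)=1+\frac{\bar\kappa}{\sqrt{\bar\lambda}}-2\Big(\frac2{2+\bar\lambda}\Big)^{1/2}.\tag{5.2}$$

**Remarks.**

1. By Theorem 3.1, the rate is optimal. The constant exceeds (3.5) whenever $\bar\gamma<1$. Indeed $\kappa\gamma\ge1$, so
$$\bar\kappa/\sqrt{\bar\lambda}+\bar\gamma/\sqrt2\ \ge\ 2(2\bar\lambda)^{-1/4}\ \ge\ 2[2/(2+\bar\lambda)]^{1/2},$$
with equality throughout only if $\bar\lambda=2$ and $\bar\kappa=\bar\gamma=1$.

2. For half-samples under proportional allocation, (5.1) holds with $\lambda=1/(1-f)$. Then (5.2) is below 1 exactly when $\bar f>1/2$. In that range, half-samples estimate $V$ better than the true asymptotic variance does. Table 1 gives some values.

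3. Under proportional allocation and $\bar\lambda=2$, the combination $fV_R+(1-f)\hat a^2$ is efficient. Since $fG_{\mathbf w}=G_{\mathbf e}$, (5.6) below shows that it has the same leading term as (4.4).

**Table 1.** *Risks under proportional allocation. The smoothed estimator $\hat a^2$ has risk 1.*

| $\bar f$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Bound (3.1), superpopulation known | 0.905 | 0.776 | 0.592 | 0.433 |
| Bound (3.5), attained by $\hat V_*$ | 0.929 | 0.823 | 0.646 | 0.470 |
| Balanced half-samples | 8.883 | 2.915 | 1.000 | 0.512 |

**Proof of Theorem 5.1.** Let $\mathbf c^{\mathbf s}$ have entry $N_h/r_h$ at the units of $\mathbf s$ in stratum $h$, and zero elsewhere. These arrays are uniformly bounded. Put
$$\mathbf u^{\mathbf s}=\mathbf c^{\mathbf s}-\mathbf w,\qquad D^{\mathbf s}=Z_{\mathbf u^{\mathbf s}},\qquad R^{\mathbf s}=R_{\mathbf c^{\mathbf s}}.$$
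Then $(\hat\theta^{\mathbf s}-\hat\theta)/a=D^{\mathbf s}+M^{-1/2}(R^{\mathbf s}-R_{\mathbf w})$.

Balance implies $\operatorname{ave}\mathbf u^{\mathbf s}=0$ and, for sampled units,
$$\operatorname{ave}\,u^{\mathbf s}_{hi}u^{\mathbf s}_{h'i'}=I(h=h')\,\frac{d_hn_h}{f_h^2r_h(n_h-1)}\Big[I(i=i')-\frac1{n_h}\Big].\tag{5.3}$$
Hence $\operatorname{ave}D^{\mathbf s}=0$. By (5.3), (5.1) and (4.3),
$$\operatorname{ave}(D^{\mathbf s})^2=\frac1{\sigma^2}\sum_h\frac{W_h^2d_h}{r_h(n_h-1)}\hat F_h(\theta)[1-\hat F_h(\theta)]=\lambda+o_p(n^{-1/4}).$$
Lemma 2.2 gives $\operatorname{ave}(R^{\mathbf s})^2=O_p(1)$ and $R_{\mathbf w}=O_p(1)$. Since $M\asymp n^{1/2}$, both $V_R/a^2$ and $\tilde V_R/a^2$ equal
$$1+2\lambda^{-1}M^{-1/2}\operatorname{ave}(D^{\mathbf s}R^{\mathbf s})+o_p(M^{-1/2}).\tag{5.4}$$

Put $\Gamma^{\mathbf s}=D^{\mathbf s}R^{\mathbf s}+\lambda G_{\mathbf w}(\eta,\sqrt\lambda)$. We show that
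$$\operatorname{ave}\Gamma^{\mathbf s}=o_p(1).\tag{5.5}$$
Following a device of Hoeffding (1952), draw $\mathbf s_1,\dots,\mathbf s_j$ independently and uniformly from $\mathbf T$, independently of the data.

Each $\mathbf u^{\mathbf s}$ sums to zero over the sampled units of each stratum. It is therefore orthogonal to $\mathbf w$, both for $\langle\cdot,\cdot\rangle$ and for the covariance form of the $Z_{\mathbf c}$. Its squared norms in these two forms do not depend on $\mathbf s$, and the variance of $D^{\mathbf s}$ tends to $\bar\lambda$.

Both forms are diagonal with entries $O(N^{-1})$, and the matrix (5.3) has bounded operator norm. So in either form, the product of $\mathbf u^{\mathbf s_l}$ and $\mathbf u^{\mathbf s_{l'}}$, $l\ne l'$, has mean square $O(N^{-1})$ over the draws.

Apply Lemmas 2.1 and 2.2 conditionally on the draws. The $\Gamma^{\mathbf s_l}$ converge jointly in distribution to
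$$\Gamma_l=-D_l\big[B^\infty_{\mathbf w}(\eta^\infty+D_l)+B_l(\eta^\infty+D_l)\big]+\bar\lambda\,G^\infty_{\mathbf w}\big(\eta^\infty,\sqrt{\bar\lambda}\big).$$
Here the $D_l$ are $N(0,\bar\lambda)$, the $B_l$ are identically distributed two-sided Brownian motions, and all of $B^\infty_{\mathbf w},\eta^\infty,D_l,B_l$ are independent. The $\Gamma_l$ are square integrable. Given $(B^\infty_{\mathbf w},\eta^\infty)$, they are independent, and they have mean zero by (2.1).

The variables $\Gamma^{\mathbf s}I_\Omega$ are uniformly bounded in $L^{3/2}$. To see this, note that $D^{\mathbf s}$ and $\eta$ have bounded moments of every order, and that $R^{\mathbf s}I_\Omega$ is bounded in $L^2$. Also,
$$|G_{\mathbf w}(\eta,\sqrt\lambda)|\le C(1+\eta^2)\int\frac{|B_{\mathbf w}(u)|}{1+u^2}\,du,$$
and the integral is bounded in $L^2$ by (2.3).

Given the data, $\operatorname{ave}\Gamma^{\mathbf s}$ is the mean of $j^{-1}\sum_l\Gamma^{\mathbf s_l}$. Jensen's inequality and uniform integrability therefore give
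$$\limsup_k\mathbf E\big[|\operatorname{ave}\Gamma^{\mathbf s}|\,I_\Omega\big]\le\mathbf E\Big|j^{-1}\sum_l\Gamma_l\Big|\le Cj^{-1/2}.$$
Letting $j\to\infty$ proves (5.5).

From (5.4) and (5.5),
$$V_R/a^2=1-2M^{-1/2}G_{\mathbf w}(\eta,\sqrt\lambda)+o_p(M^{-1/2}),\tag{5.6}$$
and the same holds for $\tilde V_R$. This is the BRR counterpart of Hall and Martin's (1988) bootstrap expansion. With Theorem 2.1 it yields
$$M^{1/2}(V_R/V-1)=2\big[G_{\mathbf 1}(\zeta,1)-G_{\mathbf w}(\eta,\sqrt\lambda)\big]+o_p(1).$$
Formula (5.2) now follows from Lemma 2.1, (2.2) and (2.4). □
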